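# Beyond the Information Capacity: Near-Optimal Regret for Every Policy Set under Mediator Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandits with mediator feedback, each of $N$ policies is a known distribution over $K$ outcomes. Eldowa et al. (2024) bounded the regret by $O(\sqrt{\mathcal CT\log N}+\log N)$, where $\mathcal C$ is the chi-squared capacity of the policy set. We introduce a smaller quantity, the weak capacity $\mathcal C_{\rm w}$. For every policy set and all large $T$, we show that the minimax regret is $\sqrt{\mathcal C_{\rm w}T}$ up to a factor $O(\log N)$. Our upper bound is never worse, up to a constant, than the best known capacity bound, and on some policy sets it improves on earlier bounds by a power of $N$. We also prove an $O(\sqrt{dT})$ bound, where $d$ is the affine dimension of the policy set. Finally, against non-oblivious environments, we determine the minimax regret within a factor of three for every policy set and every horizon.

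## 1 Introduction

A bandit learner sees only the loss of the arm it pulls. With $N$ unrelated arms and $T$ rounds, this costs regret of order $\sqrt{NT}$ (Audibert and Bubeck, 2009). Often, however, an arm affects the loss only through an intermediate outcome that the learner also sees, as when a control policy generates a trajectory. One observation is then informative about every arm that could have produced the same outcome. This is the *mediator feedback* model (Metelli et al., 2021), whose arms are called policies. We ask how much regret a given policy set forces on the learner.

### 1.1 Prior Results

EXP4 has regret $O(\sqrt{KT\log N})$ (Auer et al., 2002), and McMahan and Streeter (2009) replaced $K$ by a measure of disagreement between the policies. Eldowa et al. (2024) sharpened this to $2\max\{\sqrt{e\mathcal CT\log N},\log N\}$ and proved nearly matching lower bounds for three families of policy sets. The strongest capacity bound we know of is due to Cesa-Bianchi et al. (2024). Up to additive logarithmic terms, it has order

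$$\sqrt{\mathcal C\,T\log\frac{e^2N}{\max\{1,\mathcal C\}}}.\tag{1}$$

Other bounds depend on the number of outcomes. Eldowa et al. (2023) obtained $\sqrt{2K\mathcal C_{\rm KL}T}$, where $\mathcal C_{\rm KL}$ is the KL radius of the policy set. Drazkowski et al. (2026) obtained $O(\sqrt{\min\{N,K\}T})$ with a best-of-both-worlds algorithm. In terms of the dimension $d$, Liu et al. (2024) obtained $\sqrt{dT}$ up to factors logarithmic in $N$ and $T$ for stochastic losses, by a reduction to linear bandits. When $N$ is exponential in $d$, these factors are polynomial in $d$.

### 1.2 Contributions

The capacity is the largest possible mean of a certain random divergence. We define $\mathcal C_{\rm w}\le\mathcal C$ by replacing the mean with the weak-$L^1$ norm. Let $\Lambda=\log(e^2N/\max\{1,\mathcal C_{\rm w}\})$.

In Section 3, we prove the regret bound

$$6\sqrt{\min\{\mathcal C,\ \mathcal C_{\rm w}\Lambda\}\,\Lambda T}+17\Lambda .$$

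Its leading term is always at most a constant times (1). On an explicit "staircase" policy set, the bound is $O(\sqrt T\log N)$, while all the bounds in Section 1.1 are $\Omega(N^{1/4}\sqrt T)$. So the capacity does not determine the minimax regret, even up to logarithms.

In Section 4, we prove the bound $36h\sqrt{dT}+15d$, where $h\le1$ is the Hellinger diameter of the policy set. It contains no logarithms and does not involve $N$ or $K$.

In Section 5, we prove an $\Omega(\sqrt{\mathcal C_{\rm w}T})$ lower bound for **every** policy set, using i.i.d. losses. We also show that the rate $h\sqrt{dT}$ is optimal for every $h$ and $d$.

These three sections apply to the oblivious model of Eldowa et al. (2024), and their upper bounds also hold against non-oblivious environments. For the latter, Section 6 shows that the minimax regret always lies between $\mathcal W_T/3$ and $\mathcal W_T$, where $\mathcal W_T$ is a Rademacher-type complexity of the policy set. We deduce that the factor $\log N$ on the staircase is necessary.

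### 1.3 Additional Related Works

The gap between $\mathcal C$ and $\mathcal C_{\rm w}$ resembles the gap between the maximum acyclic subgraph and the independence number of a directed feedback graph (Alon et al., 2017). Zimmert and Lattimore (2019) used the Tsallis entropy in that setting. Foster et al. (2022) give general bounds for adversarial decision making through a convexified decision-estimation coefficient, with gaps that include $\log N$. Chase et al. (2025) settle the worst-case rate for time-varying expert advice, using a non-oblivious adversary.

Barrier regularizers were introduced to bandits by Abernethy et al. (2008). Section 4 builds on the entropic barrier of Bubeck and Eldan (2015).

The quantity $\mathcal W_T$ is modelled on sequential Rademacher complexity (Rakhlin et al., 2015). The upper bound in Section 6 uses the established combination of minimax duality and posterior sampling (Bubeck et al., 2015; Lattimore and Szepesvári, 2019). The lower bound uses the splitting of posteriors of Aumann and Maschler (1995). It also makes the learner indifferent between its choices, as Gravin et al. (2016) do under full information.

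## 2 Preliminaries

### 2.1 Information Theory Background

For distributions $P,Q$ on a finite set, let

$$\chi^2(P\|Q)=\sum_x\frac{(P(x)-Q(x))^2}{Q(x)},\qquad H^2(P,Q)=\frac12\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2,$$

omitting terms of the form $0/0$. The function $H^2$ is jointly convex, $H$ is a metric, and $2H^2\le\mathrm{KL}$. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the Donsker–Varadhan inequality $\mathbb E_Pf-\mathrm{KL}(P\|Q)\le\log\mathbb E_Qe^f$. The KL divergence between Bernoulli distributions satisfies

$$\mathrm{kl}(a,b)\le\tfrac{16}3(a-b)^2\qquad\text{for }b\in[\tfrac14,\tfrac34].\tag{2}$$

### 2.2 Problem Setting

The learner knows a set $\Theta$ of $N\ge2$ distinct distributions on a set $\mathcal X$ of $K$ outcomes. We write $\mathcal U$ for the convex hull of $\Theta$. In round $t$, the environment chooses $\ell_t\in[0,1]^{\mathcal X}$ while the learner draws $\vartheta_t\in\Theta$. The learner then observes $X_t\sim\vartheta_t$ and $\ell_t(X_t)$. The regret is

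$$R_T=\max_{\theta\in\Theta}\ \mathbb E\sum_{t=1}^T\langle\vartheta_t-\theta,\ell_t\rangle .$$

An *oblivious* environment draws all losses before the game. A *non-oblivious* one may let $\ell_t$ depend on $(\vartheta_s,X_s)_{s<t}$ and on private randomness. Let $R_T^{\rm obl}\le R_T^*$ be the minimax regrets against these two classes. All our upper bounds hold for both. We write $\mathbb E_t$ for the expectation given the past and $\ell_t$.

Both of our algorithms are instances of follow the regularized leader (FTRL). We use its standard analysis in the form below, where $D_f$ is the Bregman divergence of $f$.

**Lemma 1.** *Let $F$ be continuous and convex on a compact convex set $\mathcal D$. Let $p_t$ minimize $G_t=F+\eta\sum_{s<t}\langle y_s,\cdot\rangle$ over $\mathcal D$. For each $t$, let $F_t$ be a convex function, differentiable at $p_t$, such that $F-F_t$ is convex. Then, for all $p\in\mathcal D$,*

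$$\eta\sum_{t=1}^T\langle y_t,p_t-p\rangle\le\max F-\min F+\sum_{t=1}^TS_t,\qquad S_t=\sup_{q\in\mathcal D}\big\{\eta\langle y_t,p_t-q\rangle-D_{F_t}(q,p_t)\big\}.$$

**Proof.** The directional derivative of $G_t$ at $p_t$ towards $q$ is nonnegative, and $G_t-F_t$ is convex. Hence $G_t(q)-G_t(p_t)\ge D_{F_t}(q,p_t)$. Taking $q=p_{t+1}$ gives $\eta\langle y_t,p_t\rangle\le G_{t+1}(p_{t+1})-G_t(p_t)+S_t$. Sum over $t$ and use $G_{T+1}(p_{T+1})\le G_{T+1}(p)$. ∎

The lemma is deterministic, so $F_t$ may be chosen after seeing $y_t$.

## 3 The Weak Capacity: An Improved Regret Bound for Tsallis FTRL

### 3.1 The Weak Capacity

For a distribution $\tau$ on $\Theta$, let $\psi_\tau=\sum_\theta\tau(\theta)\theta$. For $\theta$ in the support of $\tau$, let $\chi_\tau(\theta)=\chi^2(\theta\|\psi_\tau)$. The capacity of Eldowa et al. (2024) and our *weak capacity* are

$$\mathcal C=\sup_\tau\ \mathbb E_{\theta\sim\tau}\,\chi_\tau(\theta),\qquad \mathcal C_{\rm w}=\sup_\tau\ \sup_{s>0}\ s\cdot\tau\{\theta:\chi_\tau(\theta)\ge s\}.$$

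Since $\psi_\tau\ge\tau(\theta)\theta$, we have $\tau(\theta)\chi_\tau(\theta)\le1-\tau(\theta)$. With $h=\max_{\theta,\theta'\in\Theta}H(\theta,\theta')$, it holds that

$$0<h^2\le\mathcal C_{\rm w}\le\mathcal C\le N-1.\tag{3}$$

Here $\mathcal C_{\rm w}\le\mathcal C$ is Markov's inequality. To see that $h^2\le\mathcal C_{\rm w}$, take $\tau$ uniform on $\{\theta,\theta'\}$. Both divergences then equal $\frac12\sum_x\frac{(\theta(x)-\theta'(x))^2}{\theta(x)+\theta'(x)}\ge H^2(\theta,\theta')$.

Throughout, we set

$$\bar c=\max\{1,\mathcal C_{\rm w}\},\qquad\Lambda=\log(e^2N/\bar c)\ge2,\qquad\kappa=\min\{\mathcal C,\ \mathcal C_{\rm w}\Lambda\}.$$

The weak capacity does not control the variance term $\sum_\theta\tau(\theta)\chi_\tau(\theta)$ of EXP4. It does control this sum once the weights are raised to a power above one.

**Lemma 2.** *For every $\tau$ and every $\alpha\in(0,1)$,*

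$$\bar c^{\,\alpha}\sum_\theta\tau(\theta)^{1+\alpha}\chi_\tau(\theta)\le\min\{\mathcal C,\ \mathcal C_{\rm w}/\alpha\}.$$

**Proof.** List the support of $\tau$ as $\theta_1,\theta_2,\dots$ in nonincreasing order of $\chi_\tau$. Put $\tau_i=\tau(\theta_i)$, $s_i=\tau_1+\dots+\tau_i$ and $z_i=\tau_i\chi_\tau(\theta_i)$. Then

$$z_i\le1,\qquad z_i\le\mathcal C_{\rm w}\frac{\tau_i}{s_i},\qquad\sum_iz_i\le\mathcal C,\qquad\sum_i\tau_is_i^{\alpha-1}\le\int_0^1s^{\alpha-1}ds=\frac1\alpha .$$

The sum in the lemma is $\sum_i\tau_i^\alpha z_i$. It is at most $\mathcal C$. Since $\tau_i\le s_i$, it is also at most $\mathcal C_{\rm w}\sum_i\tau_is_i^{\alpha-1}\le\mathcal C_{\rm w}/\alpha$. This settles the case $\mathcal C_{\rm w}\le1$.

If $\mathcal C_{\rm w}>1$, bound the sum by $\sum_i\tau_i^\alpha z_i^{1-\alpha}$. By Hölder's inequality, this is at most $\mathcal C^{1-\alpha}\le\mathcal C/\mathcal C_{\rm w}^\alpha$. It is also at most $\mathcal C_{\rm w}^{1-\alpha}\sum_i\tau_is_i^{\alpha-1}\le\mathcal C_{\rm w}^{1-\alpha}/\alpha$. ∎

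### 3.2 A Regret Bound in Terms of the Weak Capacity

The algorithm is the one used by Kale (2014) and Cesa-Bianchi et al. (2024), written with the shifted estimator of Eldowa et al. (2024). What is new here is the tuning and the variance bound of Lemma 2.

> **Algorithm 1 (Tsallis FTRL).** Let $F(p)=-\frac1\alpha\sum_\theta p(\theta)^{1-\alpha}$. In round $t$:
>
> 1. Let $p_t$ minimize $F(p)+\eta\sum_{s<t}\langle y_s,p\rangle$ over distributions $p$ on $\Theta$.
> 2. Draw $\vartheta_t\sim p_t$ and observe $X_t$ and $\ell_t(X_t)$.
> 3. Set $y_t(\theta)=\ell_t(X_t)\big(\theta(X_t)/\psi_{p_t}(X_t)-1\big)$ for all $\theta$.

**Theorem 3.** *Algorithm 1 with $\alpha=1/\Lambda$ and $\eta=\min\{\frac16,\ \bar c^{\,\alpha}\sqrt{\Lambda/(\kappa T)}\}$ satisfies*

$$R_T\le6\sqrt{\min\{\mathcal C,\ \mathcal C_{\rm w}\Lambda\}\,\Lambda T}+17\Lambda .$$

**Proof.** Each $p_t$ has full support, because $f(a)=-a^{1-\alpha}/\alpha$ has slope $-\infty$ at zero. Therefore

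$$\mathbb E_t\,y_t(\theta)=\langle\theta-\psi_{p_t},\ell_t\rangle,\qquad\mathbb E_t\,y_t(\theta)^2\le\chi_{p_t}(\theta),\qquad y_t(\theta)\ge-1 .$$

The regret against $\theta$ thus equals $\mathbb E\sum_t\langle y_t,p_t-\mathbf e_\theta\rangle$, where $\mathbf e_\theta$ is the point mass at $\theta$. We apply Lemma 1 with $F_t=F$. The range of $F$ is at most $N^\alpha/\alpha\le e\,\bar c^{\,\alpha}\Lambda$.

To bound $S_t$, fix $a\in(0,1]$ and $y\ge-1$. Since $\alpha\le1/2$, on $(0,2a]$ we have $f''\ge(1-\alpha)(2a)^{-1-\alpha}\ge a^{-1-\alpha}/6$. So the concave function $b\mapsto\eta y(a-b)-D_f(b,a)$ has derivative at most $\eta-a^{-\alpha}/6\le0$ at $b=2a$. Its supremum over $b\ge0$ is therefore attained in $[0,2a]$, and is at most

$$\sup_b\Big\{\eta y(a-b)-\frac{(a-b)^2}{12a^{1+\alpha}}\Big\}=3\eta^2a^{1+\alpha}y^2 .$$

Summing over the coordinates and applying Lemma 2 gives $\mathbb E_tS_t\le3\eta^2\bar c^{\,-\alpha}\kappa$. Hence

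$$R_T\le\frac{e\,\bar c^{\,\alpha}\Lambda}\eta+3\eta\,\bar c^{\,-\alpha}\kappa T .$$

There are three cases.

- If $\eta<1/6$, the right-hand side equals $(e+3)\sqrt{\kappa\Lambda T}$.
- If $\eta=1/6$ and $\bar c=1$, it is at most $6e\Lambda+3\sqrt{\kappa\Lambda T}$.
- If $\eta=1/6$ and $\bar c>1$, then $1\le\bar c^{\,2\alpha}\le\kappa$. The definition of $\eta$ forces $T\le36\Lambda$, so $R_T\le T\le6\sqrt{\kappa\Lambda T}$. ∎

To compare this with (1), note that $\phi(z)=z\log(e^2N/\max\{1,z\})$ is increasing on $[0,N]$. Since $\max\{1,\kappa\}\le\bar c\Lambda$,

$$\phi(\mathcal C)\ge\phi(\kappa)\ge\kappa(\Lambda-\log\Lambda)\ge\kappa\Lambda/2 .$$

So $\sqrt{\kappa\Lambda T}$ is at most $\sqrt2$ times (1) on every policy set.

### 3.3 Examples

#### 3.3.1 Previously Studied Families

The two capacities have the same order on the three families for which Eldowa et al. (2024) prove lower bounds. For two policies, they show $\mathcal C\le2h^2$, and (3) applies. For the $\epsilon$-greedy and multitask families, the uniform $\tau$ attains the capacity and makes $\chi_\tau$ constant, so $\mathcal C_{\rm w}=\mathcal C$.

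#### 3.3.2 Staircase Policies

Let $n\ge2$ and $\mathcal X=\{0\}\cup[n]^2$. For $(j,i)\in[n]^2$, the policy $\theta_{j,i}$, said to be in *row* $j$, assigns

- mass $1/n^2$ to each outcome $(j',i')$ with $j'<j$,
- mass $1/n$ to the outcome $(j,i)$,
- the remaining mass $1-j/n$ to the outcome $0$.

Thus $N=n^2$.

**Proposition 4.** *The staircase has $\mathcal C\ge\sqrt N-1$ and $\mathcal C_{\rm w}\le8$.*

**Proof.** For any $\tau$, we have $1+\mathbb E_\tau\chi_\tau=\sum_x\mathbb E_\tau[\theta(x)^2]/\mathbb E_\tau[\theta(x)]$. Take $\tau(\theta_{j,i})\propto\xi^j$ and let $\xi\to0$. Each of the $n^2$ terms with $x\neq0$ tends to $1/n$, which proves the first claim.

Now let $\tau$ be arbitrary. For $\theta=\theta_{j,i}$ in its support, separating the outcome $(j,i)$ gives $\chi_\tau(\theta)\le A(\theta)+B(\theta)$, where

$$A(\theta)=\frac{\theta(0)}{\psi_\tau(0)}+\frac1{n^2}\sum_{x\ne0}\frac{\theta(x)}{\psi_\tau(x)},\qquad B(\theta)=\frac{1}{n^2\psi_\tau(j,i)}=\frac1{n\tau(\theta)+\tau(\text{rows}>j)} .$$

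Since $\mathbb E_\tau A\le2$, we have $\tau\{A\ge s\}\le2/s$.

If $\{B\ge s\}$ is nonempty, let $j_0$ be the lowest row that it meets. The rows above $j_0$ have total mass at most $1/s$. Each member of $\{B\ge s\}$ in row $j_0$ has mass at most $1/(ns)$. So $\tau\{B\ge s\}\le2/s$ as well. Applying both bounds at $s/2$ gives $\tau\{\chi_\tau\ge s\}\le8/s$. ∎

Theorem 3 therefore gives $R_T=O(\sqrt T\log N)$, whereas (1) is $\Omega(N^{1/4}\sqrt{T\log N})$. The bounds based on $K$ or $d$ are $\Omega(\sqrt{NT})$ here, because $K=N+1$, $d=N-1$ and $\mathcal C_{\rm KL}\ge h^2/2=\Omega(1)$.

## 4 A Regret Bound in Terms of the Dimension

When $N$ is very large, even the factor $\Lambda$ is costly. We now remove all dependence on $N$ by running FTRL on $\mathcal U$. Let $d$ be the affine dimension of $\mathcal U$, let $\nu$ be the uniform distribution on $\mathcal U$, and let $\lambda$ be the mean of $\nu$.

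We use standard facts about exponential families, which underlie the entropic barrier of Bubeck and Eldan (2015). For each $m$ in the relative interior of $\mathcal U$, there is a unique distribution $P_m$ with mean $m$ whose log-density with respect to $\nu$ is affine. It minimizes $\mathrm{KL}(\cdot\|\nu)$ among distributions with mean $m$. The function $\Phi(m)=\mathrm{KL}(P_m\|\nu)$ is smooth and convex, and $D_\Phi(m',m)=\mathrm{KL}(P_{m'}\|P_m)$.

The barrier $\Phi$ is unbounded, which normally introduces a factor $\log T$ into the analysis. We avoid it by averaging $\Phi$ over contractions of $\mathcal U$:

$$A_ju=(1-4^{-j})u+4^{-j}\lambda,\qquad F(u)=\sum_{j\ge1}2^{-j}\,\Phi(A_ju).\tag{4}$$

> **Algorithm 2 (FTRL with a multiscale barrier).** With $F$ as in (4), in round $t$:
>
> 1. Let $u_t$ minimize $F(u)+\eta\sum_{s<t}\langle y_s,u\rangle$ over $\mathcal U$.
> 2. Draw $\vartheta_t$ from any distribution on $\Theta$ with mean $u_t$, and observe $X_t$ and $\ell_t(X_t)$.
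> 3. Set $y_t=\ell_t(X_t)\,\mathbf e_{X_t}/u_t(X_t)$.

**Theorem 5.** *Algorithm 2 with $\eta=\min\{\frac15,\ \frac1{6h}\sqrt{d/T}\}$ satisfies*

$$R_T\le36\,h\sqrt{dT}+15d .$$

*In particular, $R_T\le51\sqrt{dT}$.*

**Proof.** The uniform distribution on $(1-4^{-j})u+4^{-j}\mathcal U$ has mean $A_ju$. Hence $0\le\Phi(A_ju)\le jd\log4$. So the series (4) converges uniformly, $F$ is continuous and convex, and $0\le F\le3d$.

We have $\mathbb E_t\langle y_t,u_t\rangle=\langle\ell_t,u_t\rangle$ and $\mathbb E_t\langle y_t,\theta\rangle\le\langle\ell_t,\theta\rangle$. By Lemma 1,

$$R_T\le\frac{3d}\eta+\frac1\eta\sum_t\mathbb E\,S_t .\tag{5}$$

We will use that every nonnegative log-concave random variable $Y$ satisfies

$$\mathbb EY^2\le2(\mathbb EY)^2.\tag{6}$$

Indeed, $a\mapsto\mathbb P(Y\ge a)$ is log-concave and equals one at zero. So $\mathbb P(Y\ge a+b)\le\mathbb P(Y\ge a)\mathbb P(Y\ge b)$, and integrating over $a,b\ge0$ gives (6).

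Fix $t$, write $u=u_t$, and suppose that $X_t=x$, so that $u(x)>0$. Let $j\ge1$ be the smallest integer with $4^{-j}\lambda(x)\le u(x)$. In Lemma 1, take $F_t=2^{-j}\Phi\circ A_j$, and denote the resulting $S_t$ by $S(x)$.

Let $Y$ be coordinate $x$ of a sample from $P_{A_ju}$. It is nonnegative and log-concave, and its mean is $m=(A_ju)(x)\le2u(x)$. Put

$$s=\frac{2^j\eta\,\ell_t(x)}{(1-4^{-j})u(x)}\le\frac43\cdot\frac{2^j\eta}{u(x)} .$$

By the Donsker–Varadhan inequality,

$$S(x)=2^{-j}\sup_{v\in\mathcal U}\big\{s\,(m-(A_jv)(x))-\mathrm{KL}(P_{A_jv}\|P_{A_ju})\big\}\le2^{-j}\log\mathbb E\,e^{-s(Y-m)} .\tag{7}$$

*Outcomes with $j\ge2$.* Here $u(x)<\lambda(x)/4$ and $2^j<2\sqrt{\lambda(x)/u(x)}$. By (6) and the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$, the logarithm in (7) is at most $s^2m^2$. Therefore

$$u(x)S(x)\le\tfrac{64}9\eta^2\,2^ju(x)\le\tfrac{128}9\eta^2\sqrt{\lambda(x)u(x)}\le\tfrac{256}9\eta^2\big(\sqrt{\lambda(x)}-\sqrt{u(x)}\big)^2 .$$

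By joint convexity, $\mathcal U$ has Hellinger diameter $h$. So these outcomes contribute at most $\frac{512}9\eta^2h^2$ to $\mathbb E_tS_t=\sum_xu(x)S(x)$.

*Outcomes with $j=1$.* Here $m\le\frac74u(x)$, so $-s(Y-m)\le sm\le\frac{14}3\eta\le1$. Since $e^z\le1+z+z^2$ for $z\le1$, (7) gives

$$u(x)S(x)\le\tfrac12u(x)\,s^2\operatorname{Var}Y\le\tfrac{56}9\eta^2\,\frac{\operatorname{Var}Y}m .$$

Let $Y'$ be an independent copy of $Y$. The difference $Y-Y'$ is symmetric and log-concave, so (6) applies to $|Y-Y'|$. By Cauchy–Schwarz,

$$\operatorname{Var}Y\le(\mathbb E|Y-Y'|)^2\le\mathbb E(\sqrt Y+\sqrt{Y'})^2\ \mathbb E(\sqrt Y-\sqrt{Y'})^2\le4m\,\mathbb E(\sqrt Y-\sqrt{Y'})^2 .$$

All outcomes in this case use the same distribution $P_{A_1u}$. The ratios $\operatorname{Var}Y/m$ therefore sum to at most $8h^2$, and these outcomes contribute at most $\frac{448}9\eta^2h^2$.

Altogether $\mathbb E_tS_t\le108\eta^2h^2$. Substituting this and the value of $\eta$ in (5) proves the first claim. The second follows from $h\le1$ when $T\ge d$, and from $R_T\le T$ otherwise. ∎

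We have $d<\min\{N,K\}$ and $h^2\le2\mathcal C_{\rm KL}$. So, up to constants, Theorem 5 contains the rate $\sqrt{\min\{N,K\}T}$, and its leading term is at most $\sqrt{K\mathcal C_{\rm KL}T}$.

The improvement can be polynomial. On the outcomes $\{\pm1\}^n$, take the $2^n$ policies $\theta_\sigma(x)=2^{-n}(1+\langle\sigma,x\rangle/n)$ with $\sigma\in\{\pm1\}^n$. Add $n$ point masses on $n$ new outcomes. Then $N=K=2^n+n$, $\mathcal C\ge\mathcal C_{\rm w}\ge n-1$ and $d=2n$. The bounds of Section 1.1 are $\Omega(n\sqrt T)$. Theorem 5 gives $O(\sqrt{nT})$, which the next theorem shows is optimal for large $T$.

## 5 Lower Bounds

For $\mu\in[0,1]^{\mathcal X}$, consider the oblivious environment with independent Bernoulli losses of means $\mu(x)$. Let $\mathbb P_\mu$ be the law of the learner's history. The regret is $R_T(\mu)=\mathbb E_\mu\sum_t\Delta_\mu(\vartheta_t)$, where $\Delta_\mu(a)=\max_{u\in\mathcal U}\langle a-u,\mu\rangle\ge0$. The chain rule gives (Eldowa et al., 2024, Section 5)

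$$\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu'})=T\sum_xw_\mu(x)\,\mathrm{kl}(\mu(x),\mu'(x)),\qquad w_\mu=\frac1T\,\mathbb E_\mu\sum_t\vartheta_t .\tag{8}$$

### 5.1 Arbitrary Policy Sets

An arbitrary policy set may contain very informative policies, which would let the learner solve the usual testing problem quickly. We counter this by adding to each outcome a loss proportional to the information that it carries.

**Theorem 6.** *For every policy set, every $T\ge4N^2/\mathcal C_{\rm w}$ and every algorithm, there is a $\mu$ with $R_T(\mu)\ge\frac1{182}\sqrt{\mathcal C_{\rm w}T}$.*

**Proof.** Choose $\tau$ and $s$ such that $\Gamma_0=\{\chi_\tau\ge s\}$ satisfies $s\,\tau(\Gamma_0)\ge\frac23\mathcal C_{\rm w}$. Remove from $\Gamma_0$ the policies of mass less than $\tau(\Gamma_0)/(4N)$, and call the remainder $\Gamma$. Put $p=\tau(\Gamma)$ and $c=sp$. Then $c\ge\mathcal C_{\rm w}/2$, and $\tau(\theta)\ge p/(4N)$ on $\Gamma$.

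Let $\pi=\tau(\cdot\mid\Gamma)$ and $\psi=\psi_\tau$, so that $\mathbb E_{\theta\sim\pi}\theta\le\psi/p$. For $\theta\in\Gamma$, define

$$g_\theta(x)=\frac{\theta(x)/\psi(x)-1}{\chi_\tau(\theta)},\qquad v(x)=\mathbb E_{\theta\sim\pi}\,g_\theta(x)^2,$$

with $g_\theta(x)=0$ when $\psi(x)=0$. We have $\langle\psi,g_\theta^2\rangle=1/\chi_\tau(\theta)\le1/s$, and

$$\langle\theta-\psi,g_\theta\rangle=1,\qquad\langle\psi,v\rangle\le\frac1s\le\frac1c,\qquad\mathbb E_{\theta\sim\pi}\langle\theta,v\rangle\le\frac1c .\tag{9}$$

Pointwise, $|g_\theta|\le1/(s\tau(\theta))\le4N/c$ and $\mathbb E_\pi|g_\theta|\le(1/p+1)/s\le2/c$. Hence $v\le8N/c^2$.

Let $\delta=\frac1{16}\sqrt{c/T}$, and consider the mean vectors

$$\mu_0=\frac12+\frac{\delta c}8\,v,\qquad\mu_\theta^\pm=\mu_0\mp\delta g_\theta .$$

Since $cT\ge2N^2$, all their entries are within $5N\delta/c\le1/4$ of $1/2$. Write $w=w_{\mu_0}$.

Suppose first that $\langle w,v\rangle\ge2/c$. Then (9) gives $R_T(\mu_0)\ge T\langle w-\psi,\mu_0\rangle\ge\delta T/8$.

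Otherwise, averaging over $\pi$ yields a $\theta\in\Gamma$ with $\langle w,g_\theta^2\rangle+\langle\theta,v\rangle\le3/c$. Write $\mu^\pm=\mu_\theta^\pm$. By (2) and (8),

$$\mathrm{KL}(\mathbb P_{\mu_0}\|\mathbb P_{\mu^\pm})\le16T\delta^2/c=1/16 .$$

Pinsker's inequality and the triangle inequality give $\mathrm{TV}(\mathbb P_{\mu^+},\mathbb P_{\mu^-})\le1/2$. On the other hand, every $a\in\Theta$ satisfies

$$\Delta_{\mu^+}(a)+\Delta_{\mu^-}(a)\ge\langle a-\theta,\mu^+\rangle+\langle a-\psi,\mu^-\rangle=\delta+\frac{\delta c}8\langle2a-\theta-\psi,v\rangle\ge\frac\delta2 .$$

Sum this over the rounds and integrate against $\min\{\mathbb P_{\mu^+},\mathbb P_{\mu^-}\}$, which has mass at least $1/2$. Since the gaps are nonnegative, $R_T(\mu^+)+R_T(\mu^-)\ge\delta T/4$.

In both cases, some environment has regret at least $\delta T/8=\sqrt{cT}/128\ge\sqrt{\mathcal C_{\rm w}T}/182$. ∎

Combining Theorems 3, 5 and 6 with (3) gives our main characterization.

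**Corollary 7.** *For every policy set and every $T\ge4N^2/\mathcal C_{\rm w}$,*

$$\tfrac1{182}\sqrt{\mathcal C_{\rm w}T}\ \le\ R_T^{\rm obl}\ \le\ R_T^*\ \le\ \min\{11\Lambda,\ 44\sqrt d\}\,\sqrt{\mathcal C_{\rm w}T}.$$

### 5.2 Hypercube Policies

A standard Assouad argument shows that the leading term of Theorem 5 is sharp.

**Proposition 8.** *For every integer $d\ge1$ and every $h\in(0,1]$, some policy set of dimension $d$ and Hellinger diameter $h$ has $R_T^{\rm obl}\ge h\sqrt{dT}/16$ for all $T\ge d$.*

**Proof.** Choose $\rho\in[h,1]$ with $1-\sqrt{1-\rho^2}=h^2$, and let $\delta=\frac18\sqrt{d/T}$. On $\mathcal X=[d]\times\{\pm1\}$, define for $\sigma\in\{\pm1\}^d$

$$\theta_\sigma(i,r)=\frac{1+\rho r\sigma_i}{2d},\qquad\mu_\sigma(i,r)=\frac12-\delta r\sigma_i .$$

This policy set has the required dimension and diameter. Under $\mu_\sigma$, playing $\theta_{\sigma'}$ costs $2\rho\delta/d$ for each $i$ with $\sigma'_i\ne\sigma_i$.

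Every policy gives mass $1/d$ to $\{i\}\times\{\pm1\}$. By (2) and (8), flipping $\sigma_i$ changes the law of the history by at most $1/3$ in KL divergence, and so by at most $1/2$ in total variation. For uniform $\sigma$, each coordinate is therefore wrong with probability at least $1/4$ in every round. The average regret is at least $\rho\delta T/2\ge h\sqrt{dT}/16$. ∎

## 6 The Non-Oblivious Case

A non-oblivious environment can revise the price of information after every round. This allows a characterization with no logarithmic gap and no condition on $T$.

An *$r$-round experiment* consists of the following objects on a finite probability space: a random policy $\vartheta\in\Theta$, a filtration $\mathcal G_0\subseteq\dots\subseteq\mathcal G_r$, and $\mathcal G_t$-measurable pairs $(X_t,\varepsilon_t)\in\mathcal X\times\{\pm1\}$. The field $\mathcal G_0$ need not be trivial. With $\psi_t=\mathbb E[\vartheta\mid\mathcal G_{t-1}]$, we require that

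1. given $\mathcal G_{t-1}$ and $\vartheta$, the outcome $X_t$ has law $\psi_t$;
2. $\mathbb E[\varepsilon_t\mid\mathcal G_{t-1},X_t]=0$.

The signs thus look like fair coins to an observer, but they may be correlated with the hidden policy. Define

$$\mathcal W_T=\sup\ \mathbb E\sum_{t=1}^T\varepsilon_t\,\frac{\vartheta(X_t)}{\psi_t(X_t)},$$

where the supremum is over $T$-round experiments. We call the expectation the *value* of the experiment. The definition involves neither losses nor an optimization over learners.

**Theorem 9.** *For every policy set and every $T\ge1$, we have $\frac13\mathcal W_T\le R_T^*\le\mathcal W_T$.*

**Proof.** *Upper bound.* The learner can replace each observed loss by a Bernoulli variable with that mean, so we may assume that losses are binary. There are then finitely many deterministic learners and finitely many deterministic environments. By the minimax theorem, it suffices to fix a prior on pairs (environment, comparator $\vartheta$) and find a learner whose expected regret against $\vartheta$ is at most $\mathcal W_T$.

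The learner generates auxiliary signs, and $\mathcal G_t$ is its history including these signs. It draws $\vartheta_t$ from the posterior of $\vartheta$ given $\mathcal G_{t-1}$. With $\bar\ell_t=\mathbb E[\ell_t\mid\mathcal G_{t-1}]$, it then draws a sign $\varepsilon_t$ with mean $\bar\ell_t(X_t)-\ell_t(X_t)$.

Given $\mathcal G_{t-1}$, the outcome $X_t$ has law $\psi_t$ and is independent of $(\vartheta,\ell_t)$. So this is an experiment. Since $\vartheta(x)=0$ almost surely when $\psi_t(x)=0$,

$$\mathbb E\Big[\varepsilon_t\frac{\vartheta(X_t)}{\psi_t(X_t)}\Big]=\mathbb E\langle\vartheta,\bar\ell_t-\ell_t\rangle=\mathbb E\langle\psi_t,\bar\ell_t\rangle-\mathbb E\langle\vartheta,\ell_t\rangle=\mathbb E\langle\vartheta_t-\vartheta,\ell_t\rangle .$$

The expected regret equals the value of the experiment, which is at most $\mathcal W_T$.

*Lower bound: a recursion.* Let $W_r(\tau)$ be the supremum of the value over $r$-round experiments with $\vartheta\sim\tau$. Then $W_0=0$ and $0\le W_r\le r$. Moreover, $W_r$ is concave, since $\mathcal G_0$ may record a coin that selects one of two experiments.

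For $b\in[-1,1]^\Theta$ with $\mathbb E_\tau b=0$, define

$$\gamma_x(\tau,b)=\mathbb E_{\theta\sim\tau}[\theta(x)b(\theta)],\qquad J_r(\tau,b)=W_r(\tau)-\frac{W_r((1+b)\tau)+W_r((1-b)\tau)}2\ge0 .$$

For a family $\mathbf b=(b_x)_{x\in\mathcal X}$ of such functions, let

$$U_r(\tau,\mathbf b)=W_r(\tau)+\sum_x\big[\gamma_x(\tau,b_x)-\psi_\tau(x)J_r(\tau,b_x)\big].\tag{10}$$

Take an $(r+1)$-round experiment and condition on an atom of $\mathcal G_0$. Let $\tau'$ be the conditional law of $\vartheta$. Set $b_x(\theta)=\mathbb E[\varepsilon_1\mid\vartheta=\theta,X_1=x]$, or zero if the conditioning event is null. Requirements 1 and 2 give $\mathbb E_{\tau'}b_x=0$.

The first round contributes $\sum_x\gamma_x(\tau',b_x)$ to the value. The event $\{X_1=x,\ \varepsilon_1=\pm1\}$ has probability $\psi_{\tau'}(x)/2$. On it, the remaining rounds form an $r$-round experiment with prior $(1\pm b_x)\tau'$. So the conditional value is at most $U_r(\tau',\mathbf b)$.

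Consequently, for every $\tau$ and $\xi>0$, there are a finitely valued random distribution $\tau'$ and families $\mathbf b=\mathbf b(\tau')$ such that

$$\mathbb E\tau'=\tau,\qquad\mathbb E\,U_r(\tau',\mathbf b)\ge W_{r+1}(\tau)-\xi .\tag{11}$$

(If several atoms give the same $\tau'$, keep the best family.) Whenever a bracket in (10) is nonpositive, replace $b_x$ by zero, which preserves (11). A positive bracket implies $\psi_{\tau'}(x)J_r(\tau',b_x)<\gamma_x(\tau',b_x)\le\psi_{\tau'}(x)$. We may therefore assume that

$$J(x):=J_r(\tau',b_x)\in[0,1]\qquad\text{for all }x.$$

*Lower bound: the environment.* Choose $\tau_1$ with $W_T(\tau_1)\ge\mathcal W_T-\xi$, and draw $\vartheta\sim\tau_1$ before the game. In round $t$, apply (11) with $\tau=\tau_t$ and $r=T-t$, and proceed as follows.

1. Draw $\tau'_t$, giving each possible value $\pi$ the probability $\mathbb P(\tau'=\pi)\,\pi(\vartheta)/\tau_t(\vartheta)$. Let $\mathbf b$ and $J$ be those associated with $\tau'_t$.
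2. For each $x$, draw a sign $\varepsilon_{t,x}$ with mean $b_x(\vartheta)$, and set $\ell_t(x)=(1-\varepsilon_{t,x}+J(x))/3\in[0,1]$.
3. After seeing $X_t$, set $\tau_{t+1}=(1+\varepsilon_{t,X_t}b_{X_t})\tau'_t$.

Fix any learner. Let $\mathcal I_t$ be generated by its history before round $t$ and by $\tau'_1,\dots,\tau'_t$. Given $\mathcal I_t$, the pair $(\vartheta_t,X_t)$ is independent of $(\vartheta,\ell_t)$. By Bayes' rule and induction, the law of $\vartheta$ given $\mathcal I_t$ is $\tau'_t$. With $w_t=\mathbb E[\vartheta_t\mid\mathcal I_t]$, it follows that

$$3\,\mathbb E[\langle\vartheta_t-\vartheta,\ell_t\rangle\mid\mathcal I_t]=\langle w_t-\psi_{\tau'_t},J\rangle+\sum_x\gamma_x(\tau'_t,b_x),$$

$$\mathbb E[W_r(\tau_{t+1})\mid\mathcal I_t]=W_r(\tau'_t)-\langle w_t,J\rangle .$$

When we add these identities, the learner's choice $w_t$ cancels and the right-hand side becomes $U_r(\tau'_t,\mathbf b)$. By (11),

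$$3\,\mathbb E\langle\vartheta_t-\vartheta,\ell_t\rangle\ge\mathbb E\,W_{T-t+1}(\tau_t)-\mathbb E\,W_{T-t}(\tau_{t+1})-\xi .$$

Summing over $t$ gives $3\,\mathbb E\sum_t\langle\vartheta_t-\vartheta,\ell_t\rangle\ge\mathcal W_T-(T+1)\xi$. The same inequality holds conditionally on $\vartheta=\theta$ for some $\theta$. Fixing this $\theta$ defines a valid environment with a fixed comparator. Let $\xi\to0$. ∎

The theorem reduces the proof of a lower bound to the construction of a single experiment. Appendix A does this for the staircase.

**Proposition 10.** *For the staircase with even $n\ge256$ and $T\ge n^3$, the minimax regret $R_T^*$ is within universal constant factors of $\sqrt T\log N$.*

The staircase has $\mathcal C_{\rm w}\le8$. So the factor $\Lambda$ in the upper bound on $R_T^*$ in Corollary 7 cannot be replaced by $o(\log N)$. In particular, a bound of order $\sqrt{\mathcal C_{\rm w}T\log N}$ is false against non-oblivious environments.

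## 7 Conclusions and Future Directions

The weak capacity determines the long-horizon minimax regret of every policy set up to one logarithm, while the chi-squared capacity can overestimate it polynomially. Against non-oblivious environments, $\mathcal W_T$ closes the remaining gap to a factor of three.

The lower bounds of Theorem 9 and Proposition 10 use a non-oblivious environment, and we do not know whether $R_T^{\rm obl}$ is always of order $\mathcal W_T$. The strategy attaining $\mathcal W_T$ comes from a minimax argument. We do not claim that it, Algorithm 2, or $\mathcal C_{\rm w}$ can be computed efficiently. Extending the weak capacity bound to time-varying advice and to best-of-both-worlds guarantees also remains open.

## Appendix A. Proof of Proposition 10

The upper bound follows from Theorem 3 and Proposition 4. For the lower bound, by Theorem 9, it suffices to construct an experiment of value $\Omega(\sqrt T\log n)$.

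Draw $\vartheta=\theta_{j^*,i^*}$ uniformly, and draw each $X_t$ as in requirement 1. Let $L=\lfloor2T/n\rfloor\ge T/n\ge n^2$. Use phases $m=n,n-1,\dots,n/2+1$ of $L$ rounds each. Just before phase $m$, the filtration reveals whether $j^*\le m$. If so, the experiment is *alive* in that phase, which happens with probability $m/n\ge1/2$. All signs not specified below are independent fair coins and contribute zero to the value.

While the experiment is alive, the posterior of $\theta_{j,i}$ will have the form $q_j(i)/m$ for $j\le m$, where $q_j$ is a distribution on $[n]$. Let $Z_j=\sum_iq_j(i)^2$, which is initially $1/n$.

Call row $j$ *eligible* in phase $m$ if $k=m-j$ lies in $[n^{3/4},n/2]$. Call it *active* in a round if, in addition, the experiment is alive and $Z_j\le n^{-1/2}$. If $X_t=(j,i)$ and row $j$ is active, draw $\varepsilon_t$ with mean

$$\beta_k\,\mathbf 1\{j^*=j\}\big(\mathbf 1\{i^*=i\}-q_j(i)\big),\qquad\beta_k=\frac{n^{3/2}}{6k\sqrt L}\le1 .$$

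This expression has posterior mean zero, so requirement 2 holds. Bayes' rule multiplies $q_j(i')$ by $1+\varepsilon_t\beta_k(\mathbf 1\{i'=i\}-q_j(i))$ and leaves the other rows unchanged. The form of the posterior is thus preserved.

In an active row, $q_j(i)\le n^{-1/4}\le k/n$. Hence

$$\psi_t(j,i)=\frac1m\Big(\frac{q_j(i)}n+\frac k{n^2}\Big)\le\frac{4k}{n^3}.$$

The conditional expected increase of $Z_j$ in such a round is

$$\beta_k^2\sum_{i'}q_j(i')^2\sum_i\psi_t(j,i)\big(\mathbf 1\{i'=i\}-q_j(i)\big)^2\le\frac{8k\beta_k^2}{n^3}Z_j=\frac{2Z_j}{9kL}.$$

In the other rounds in which the experiment is alive, $Z_j$ does not change. For a fixed row, each value of $k$ occurs in at most one phase. So in every round,

$$\mathbb E[Z_j\mathbf 1\{\text{alive}\}]\le\frac1n\exp\Big(\frac29\sum_{k=2}^n\frac1k\Big)\le n^{-7/9}.$$

By Markov's inequality, an eligible row is active with probability at least $\frac12-n^{-5/18}\ge\frac14$.

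On the event $\{j^*=j\}$, we have $\vartheta(j,i)=\mathbf 1\{i^*=i\}/n$. The conditional contribution of an active row to the value in one round is therefore

$$\frac{\beta_k}{mn}\sum_iq_j(i)(1-q_j(i))=\frac{\beta_k(1-Z_j)}{mn}\ge\frac{\beta_k}{2n^2}.$$

Summing over the $nL/2$ rounds and over the eligible rows gives

$$\mathcal W_T\ge\frac{nL}2\sum_{n^{3/4}\le k\le n/2}\frac{\beta_k}{8n^2}=\frac{\sqrt{nL}}{96}\sum_{n^{3/4}\le k\le n/2}\frac1k=\Omega(\sqrt T\log n).\qquad∎$$
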